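# How Soon Can Coupled Runs Certify Stationarity of Strongly Convex SGD?

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Xie proposed detecting stationarity of constant stepsize Stochastic Gradient Descent (SGD) from the distance between two runs that share their data. Beyond quadratics, their guarantee takes effect only after the worst-case burn-in of order $1/(\gamma\mu)$, where $\gamma$ is the stepsize and $\mu$ is a known lower bound on the curvature. We determine how much of this wait can be removed.

We consider all diagnostics that make $Q$ gradient queries, may reuse samples at arbitrary points, and are valid for smooth convex losses with a strongly convex mean, bounded noise variance, and a known range for the initial error. On a quadratic with Hessian $2\mu I\preceq H\preceq (L/2)I$ and additive noise, started near the optimum, every such diagnostic needs order

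$$\frac1\gamma\min\Big\{\frac1\mu,\ \frac1{\lambda_{\min}(H)}+\frac{\operatorname{tr}H^{-1}}{\log Q}\Big\}$$

samples, provided the known range is wide enough. Here $L$ is the smoothness constant. For the Wasserstein distances $W_p$ with $1\le p<2$, fixed accuracy, and $Q$ above a polynomial threshold, we give a diagnostic that attains this order. The cost is thus governed by the *sum* of the relaxation times, whereas mixing is governed by the largest one. For $W_2$, no finite number of queries improves on the order $1/(\gamma\mu)$, even in dimension one.

## 1 Introduction

Stochastic Gradient Descent minimizes a function $f:\mathbb R^d\to\mathbb R$ using i.i.d. sample losses $f_0,f_1,\dots$ with mean $f$. With a constant stepsize $\gamma$, the recursion is

$$\theta_{k+1}=\theta_k-\gamma\nabla f_k(\theta_k).\tag{1}$$

For smooth, strongly convex problems, the law $\nu_k$ of $\theta_k$ converges geometrically to a stationary law $\pi_\gamma$ (Dieuleveut, Durmus, and Bach 2020). Once it is close, the stepsize should be reduced. A known lower bound $\mu$ on the curvature makes it safe to do so after order $1/(\gamma\mu)$ steps. That bound is often just a small ridge coefficient, so one would like the data to justify an earlier reduction.

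Data-driven tests go back to Pflug (1983), with later variants by Chee and Toulis (2018), Yaida (2019), and Lang, Zhang, and Xiao (2019). Pesme, Dieuleveut, and Flammarion (2020) showed that Pflug's statistic can fail on quadratics and proposed monitoring the distance from the starting point.

Li and Xie (2024) instead run two copies of (1) on the same data and monitor their difference $D_k$. With $\kappa=L/\mu$, where $L$ is the smoothness constant, their Theorem 1 gives, for small enough $\gamma$,

$$W_2^2(\nu_k,\pi_\gamma)\le\Big(\frac{\mathbb E\|D_k\|^2}{\mathbb E\|D_0\|^2}\Big)^{1/(4\kappa)}W_2^2(\nu_0,\pi_\gamma).\tag{2}$$

To certify relative accuracy $\varepsilon$ from (2), the ratio must fall to $\varepsilon^{8\kappa}$. This takes order $1/(\gamma\mu)$ steps even on the easiest instance. For quadratics, their Proposition 3 has exponent one. It is therefore natural to hope that a better statistic, or more coupled runs, would remove the wait in general.

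Related work on Markov chains does not settle this question. Coupled runs were used as a diagnostic by Johnson (1996). Biswas, Jacob, and Vanetti (2019) bound the distance to stationarity by expectations over lagged couplings, but those expectations must still be estimated. Hardness results are known for succinctly described chains (Bhatnagar, Bogdanov, and Mossel 2011) and for discrete chains observed along a trajectory (Hsu, Kontorovich, and Szepesvári 2015; Judd and Esposito 2026). We know of no earlier lower bound for strongly convex SGD that allows arbitrary coupled runs.

In this paper, we prove such a bound and show that it is sharp. The setting is that of Section 2: convex smooth samples, a strongly convex mean, bounded variance, and a known range for the initial error.

- **Lower bound.** On quadratics with additive noise and a start near the optimum, every valid diagnostic with $Q$ queries needs the number of samples displayed in the abstract (Theorem 1). If $d\ge\kappa\log Q$, it needs order $1/(\gamma\mu)$ samples even when the Hessian is $(L/2)I$.
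- **The distance $W_2$.** For the distance used in (2), and such starts, the wait $1/(\gamma\mu)$ is necessary in every dimension and for every $Q$ (Theorem 2).
- **A repaired test.** For $W_p$ with $p<2$, the Li–Xie test with threshold of order $1/d$ becomes valid when it is repeated order $d$ times from random perturbations at logarithmically many scales (Theorem 3).
- **Sharpness.** For $p<2$ and polynomially large $Q$, a second diagnostic matches Theorem 1 up to a factor depending only on the accuracy (Theorem 4).

The lower bound builds on two known ideas. Hiding a long direction of a convex body from oracle queries is due to Brieden et al. (1998), who obtained the threshold $\sqrt{d/\log d}$ for approximating diameters. We need a smooth version adapted to $H$. Hiding a shift of the mean in a rare sample goes back to Bahadur and Savage (1956), and related constructions appear in lower bounds for tuning-free optimization (Carmon and Hinder 2024; Khaled and Jin 2024). The upper bounds compare the observed run with an unobserved stationary run, as is standard in coupling arguments (Propp and Wilson 1996). Theorem 3 uses the $1-c/d$ progress estimate familiar from random direction search (Stich, Müller, and Gärtner 2013).

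## 2 Preliminaries

The starting point $\theta_0$, the constants $0<\mu\le L$, $\sigma>0$ and $0<r\le R$, and the stepsize $\gamma\le1/L$ are known. An *instance* is a law for the i.i.d. samples $f_k$, with $\nabla f=\mathbb E\nabla f_k$. Throughout, $\varepsilon\in(0,1/2]$ and $p\in[1,2]$. The letters $c,C$ denote positive absolute constants, and subscripts show any further dependence.

**Assumption 1 (Smoothness).** Each $f_k$ is convex and $L$-smooth.

**Assumption 2 (Strong convexity).** The mean $f$ is $\mu$-strongly convex. Its minimizer is denoted by $\theta^\star$.

**Assumption 3 (Bounded variance).** $\mathbb E\|\nabla f_k(\theta^\star)\|^2\le\sigma^2$.

These conditions imply Assumptions 1–4 of Li and Xie, so our lower bounds also apply to their class. Our upper bounds use Assumption 1, which is stronger than their co-coercivity in expectation. We call the noise *additive* if $\nabla f_k(\theta)-\nabla f(\theta)$ does not depend on $\theta$.

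**Convergence under constant stepsize.** Write $\Phi_k(\theta)=\theta-\gamma\nabla f_k(\theta)$. The following facts are standard and are proved in Appendix A.2.

**Proposition 1.** *Suppose Assumptions 1–3 hold.*

*(a) Each $\Phi_k$ is nonexpansive. More precisely,*

$$\|\Phi_k(x)-\Phi_k(y)\|^2\le\|x-y\|^2-\gamma\langle\nabla f_k(x)-\nabla f_k(y),x-y\rangle.\tag{3}$$

*(b) There is a unique invariant law $\pi_\gamma$ with finite second moment. The distance $W_p(\nu_k,\pi_\gamma)$ is nonincreasing in $k$ and is at most $e^{-\gamma\mu k/2}W_p(\nu_0,\pi_\gamma)$.*

*(c) If the noise is additive and $f$ is $\lambda$-strongly convex, then*

$$\mathbb E\|\theta_{k+1}-\theta^\star\|^2\le(1-\gamma\lambda)\,\mathbb E\|\theta_k-\theta^\star\|^2+\gamma^2\sigma^2.$$

*Hence $\mathbb E\|\theta_k-\theta^\star\|^2\le\max\{\|\theta_0-\theta^\star\|^2,\gamma\sigma^2/\lambda\}$ and $\mathbb E_{\pi_\gamma}\|\theta-\theta^\star\|^2\le\gamma\sigma^2/\lambda$.*

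**Assumption 4 (Range of the initial error).** $r\le W_1(\nu_0,\pi_\gamma)$ and $W_2(\nu_0,\pi_\gamma)\le R$.

The range can be crude, since $R/r$ enters our upper bounds only logarithmically. An instance satisfying Assumptions 1–4 is *admissible*. As in (2), we measure convergence relative to the initial error:

$$t_p(\varepsilon)=\min\{k:W_p(\nu_k,\pi_\gamma)\le\varepsilon W_p(\nu_0,\pi_\gamma)\}.$$

On every admissible instance,

$$1\le t_p(\varepsilon)\le n_\varepsilon:=\Big\lceil\frac{2\log(1/\varepsilon)}{\gamma\mu}\Big\rceil.$$

**Diagnostics.** A *diagnostic with budget $Q$* is a randomized algorithm that adaptively makes at most $Q$ queries $(j,\theta)\mapsto\nabla f_j(\theta)$. It then outputs an integer $T\ge0$ larger than every index $j$ it has queried. Thus it declares stationarity at time $T$ using only the first $T$ samples. It is *$(p,\varepsilon)$-sound* if

$$\mathbb P\big(T<t_p(\varepsilon)\big)\le\tfrac14\quad\text{on every admissible instance.}$$

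The model allows coupled, lagged and restarted runs, auxiliary runs with other stepsizes, and repeated passes over past data. The constant output $T=n_\varepsilon$ is always sound.

We evaluate sound diagnostics on the following easy instances.

**Assumption 5 (Quadratic test instance).** The samples are $f_k(\theta)=\frac12\theta^\top H\theta+\langle\xi_k,\theta\rangle$, where $2\mu I\preceq H\preceq\frac L2I$, $\mathbb E\xi_k=0$ and $\mathbb E\|\xi_k\|^2\le\sigma^2/2$. The range satisfies $r\le\|\theta_0\|$ and $R\ge120\,\sigma\sqrt{\gamma/\mu}$.

The law of $\xi_k$ is otherwise arbitrary, and may be Gaussian. For such an instance and $Q\ge2$, put

$$\lambda=\lambda_{\min}(H),\qquad \Lambda_Q=\min\Big\{\frac1\mu,\ \frac1\lambda+\frac{\operatorname{tr}H^{-1}}{\log Q}\Big\}.$$

## 3 Lower Bounds for Stationarity Diagnostics

In this section, we compare a diagnostic that may assume a quadratic objective with one that must be sound on all admissible instances.

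### Quadratic Setting

In the first case, two runs suffice. The next statement is essentially Proposition 3 of Li and Xie combined with a random start, as in Dixon (1983). Its proof is in Appendix A.3.

**Proposition 2 (Quadratic).** *Start a second coupled run in a uniformly random direction from $\theta_0$. Let $T$ be the first $k$ with $\|D_k\|^2/\|D_0\|^2\le\varepsilon^2/(16d)$. On every admissible quadratic instance with additive noise and smallest eigenvalue $\lambda$,*

$$\mathbb P\big(T<t_p(\varepsilon)\big)\le\tfrac14\qquad\text{and}\qquad T\le\Big\lceil\frac{\log(16d/\varepsilon^2)}{2\gamma\lambda}\Big\rceil.$$

### General Convex Setting

For $H=\lambda I$, Proposition 2 needs order $\log d$ relaxation times. Soundness beyond quadratics raises this to order $d/\log Q$ on the very same instance, unless the worst-case burn-in ends first.

**Theorem 1 (General Convex).** *Let $p\in[1,2]$, and consider a $(p,\varepsilon)$-sound diagnostic with budget $Q\ge2$. On every instance satisfying Assumption 5 and $\|\theta_0\|^2\le\gamma\sigma^2\Lambda_Q$,*

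$$\mathbb P\big(T\ge c\,\Lambda_Q/\gamma\big)\ge\tfrac12.$$

*This remains true if soundness is required only on admissible instances with additive noise.*

The condition on $\theta_0$ is natural for a stepsize scheme. By Proposition 1(c), an iterate that was stationary for a comparable stepsize has mean squared norm $O(\gamma\sigma^2/\lambda)$, and $1/\lambda\le\Lambda_Q$.

The proof uses a function with a long, shallow valley that queries are unlikely to find. We construct it in Appendix A.1.

**Lemma 1 (Hidden valley).** *Let $0\prec H\preceq\frac L2I$ have smallest eigenvalue $\lambda$, and let*

$$\frac1\lambda\le\Lambda\le\max\Big\{\frac1\lambda,\frac{\operatorname{tr}H^{-1}}{72\log(40Q)}\Big\}.$$

*There is a random pair $(g,v)$, consisting of a function and a unit vector and taking finitely many values, such that:*

1. *$g$ is $L$-smooth and $\frac1{2\Lambda}$-strongly convex, and $g\ge g(0)=0$;*
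2. *$g(tv)\le t^2/\Lambda$ for every $t\in\mathbb R$;*
3. *$\mathbb P(\nabla g(\theta)\ne H\theta)\le1/(20Q)$ for each fixed $\theta$.*

We also use the following comparison twice.

**Claim 1.** *Consider a random alternative instance, independent of the diagnostic's random seed, whose every realization is admissible and has $t_p(\varepsilon)>n$. Couple its samples with those of the test instance. Suppose that, with probability at least $9/10$, every query with index below $n$ made on the test instance has the same answer under the alternative. Then a $(p,\varepsilon)$-sound diagnostic satisfies $\mathbb P(T>n)\ge1/2$ on the test instance.*

*Proof.* Use the same seed in both executions. If the answers agree and $T\le n$ on the test instance, the executions coincide by induction over the queries. The output is then premature on the alternative. Hence $\mathbb P(T\le n)\le\frac14+\frac1{10}$. ∎

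*Proof of Theorem 1.* Set

$$\Lambda=\min\Big\{\frac1{2\mu},\ \max\Big\{\frac1\lambda,\frac{\operatorname{tr}H^{-1}}{72\log(40Q)}\Big\}\Big\}.$$

Since $\lambda\ge2\mu$, Lemma 1 applies. Since $\log(40Q)\le6.4\log Q$, we have $\Lambda_Q/500\le\Lambda\le\Lambda_Q$. Define

$$s=\sigma\sqrt{2\gamma\Lambda_Q},\qquad\delta=\frac{40s}{\Lambda},\qquad q=\frac{2\delta^2}{\sigma^2},\qquad n=\Big\lfloor\frac1{20q}\Big\rfloor.$$

Then $q=6400\gamma\Lambda_Q/\Lambda^2\le C\gamma/\Lambda_Q$. It therefore suffices to prove $\mathbb P(T>n)\ge1/2$.

The test instance is admissible. Its stationary law has mean zero, so $W_1(\nu_0,\pi_\gamma)\ge\|\theta_0\|\ge r$, and Proposition 1(c) gives $W_2(\nu_0,\pi_\gamma)\le2s\le R$. If $n=0$, the conclusion follows from soundness and $t_p(\varepsilon)\ge1$. We may thus assume $q\le1/20$.

*The alternative.* Draw $(g,v)$ from Lemma 1, and draw i.i.d. Bernoulli variables $B_k$ with mean $q$, independently of everything else. Let

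$$\tilde f_k(\theta)=g(\theta)+\Big\langle\xi_k-\frac\delta qB_kv,\ \theta\Big\rangle.$$

Fix a realization of $(g,v)$. The mean loss is $\tilde f(\theta)=g(\theta)-\delta\langle v,\theta\rangle$. The noise is additive, with variance at most $\sigma^2/2+\delta^2/q=\sigma^2$. As $1/(2\Lambda)\ge\mu$, Assumptions 1–3 hold.

Let $\tilde\theta^\star$ minimize $\tilde f$, and put $\ell=\|\tilde\theta^\star\|$. By Lemma 1,

$$-\delta\ell\le\tilde f(\tilde\theta^\star)\le\tilde f(\delta\Lambda v/2)\le-\delta^2\Lambda/4.$$

Strong convexity gives $\ell\le2\Lambda\|\nabla\tilde f(0)\|=2\delta\Lambda$. Consequently,

$$10s\le\ell\le80s.\tag{4}$$

*The alternative has not mixed by time $n$.* Let $\tilde\theta_k$, $\tilde\nu_k$ and $\tilde\pi$ denote its iterates, their laws and its stationary law. Proposition 1(c) gives $\mathbb E_{\tilde\pi}\|\theta-\tilde\theta^\star\|^2\le2\gamma\sigma^2\Lambda\le s^2$. Since $\|\theta_0\|\le s$,

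$$\ell-2s\le W_1(\nu_0,\tilde\pi)\le W_2(\nu_0,\tilde\pi)\le\ell+2s\le1.2\,\ell.\tag{5}$$

By (4), both distances lie in $[8s,82s]\subset[r,R]$. The alternative is therefore admissible.

Let $E=\{B_0=\dots=B_{n-1}=0\}$, so that $\mathbb P(E)\ge19/20$. On $E$, the first $n$ steps are SGD steps for $g$ with noise $\xi_k$. The minimizer of $g$ is zero and $E$ is independent of $(\xi_k)$, so Proposition 1(c) gives $\mathbb E[\|\tilde\theta_n\|^2\mid E]\le s^2$. Testing against the 1-Lipschitz function $\theta\mapsto\|\theta-\tilde\theta^\star\|$ yields

$$W_1(\tilde\nu_n,\tilde\pi)\ge\tfrac{19}{20}(\ell-s)-s\ge0.75\,\ell.$$

With (5), this gives $W_p(\tilde\nu_n,\tilde\pi)>\frac12W_p(\nu_0,\tilde\pi)$. By monotonicity in time, $t_p(\varepsilon)>n$ for every realization of $(g,v)$.

*The diagnostic cannot see the difference.* The points queried on the test instance are independent of $g$, and there are at most $Q$ of them. By Lemma 1 and a union bound, $\nabla g(\theta)=H\theta$ at all of them with probability at least $19/20$. If $E$ also holds, all answers with index below $n$ agree. Claim 1 completes the proof. ∎

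**Consequence for the bound (2).** Take $\kappa\ge4$, $H=\frac L2I$ and $d\ge\kappa\log Q$ in Theorem 1. The chain mixes in $O_\varepsilon(1/(\gamma L))$ steps, but $\Lambda_Q=1/\mu$. Every sound diagnostic is therefore late by a factor of order $\kappa$.

In particular, consider the two-run rule that stops when $\|D_k\|^2/\|D_0\|^2\le\beta$, or at time $n_\varepsilon$ if that is earlier. Its budget is $Q=2n_\varepsilon$. On this instance it stops by time $\lceil\log(1/\beta)/(\gamma L)\rceil$, however the second run is initialized. Soundness forces $\log(1/\beta)\ge c\kappa-1$. The threshold $\varepsilon^{8\kappa}$ suggested by (2) thus has the correct dependence on $\kappa$.

**Bounded noise.** The rare gradient in the proof is large compared with $\sigma$. A delay polynomial in the dimension persists without this feature.

**Corollary 1.** *In Theorem 1, suppose that $\|\xi_k\|\le\sigma/2$ almost surely. Require soundness only on admissible instances with additive noise of norm at most $\sigma$ almost surely. Then*

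$$\mathbb P\big(T\ge c\sqrt{\Lambda_Q/\gamma}\big)\ge\tfrac12.$$

*Proof.* Repeat the proof with $q=2\delta/\sigma\le C\sqrt{\gamma/\Lambda_Q}$. The noise of the alternative becomes $\xi_k-\frac\sigma2(B_k-q)v$, whose norm is at most $\sigma$. All other steps are unchanged. ∎

For $H=\frac L2I$ and $\gamma=1/(4L)$, the chain mixes in $O_\varepsilon(1)$ steps, while Corollary 1 requires at least $c\sqrt{\min\{\kappa,d/\log Q\}}$ samples.

### The Endpoint $p=2$

For $W_2$, the tails of $\pi_\gamma$ create a second obstruction, which does not depend on the dimension.

**Theorem 2.** *Consider a $(2,\varepsilon)$-sound diagnostic with any finite budget, in any dimension $d\ge1$. On every instance satisfying Assumption 5 and $\|\theta_0\|^2\le\gamma\sigma^2/(100\mu)$,*

$$\mathbb P\Big(T>\frac1{100\gamma\mu}\Big)\ge\tfrac12.$$

*Proof.* Put $s=\sigma\sqrt{\gamma/\mu}$ and $n=\lfloor1/(100\gamma\mu)\rfloor$. Work in an eigenbasis of $H$ with $H_{11}=\lambda$. Choose $\rho\ge\|\theta_0\|$ so that, with probability at least $19/20$, every point queried on the test instance has norm at most $\rho$.

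Obtain $g$ from $\frac12\theta^\top H\theta$ by replacing its first-coordinate term with $\psi$, where

$$\psi(0)=0,\qquad\psi'(x)=\mu x+(\lambda-\mu)\max\{-\rho,\min\{x,\rho\}\}.$$

Let $\tilde f_k(\theta)=g(\theta)+\langle\xi_k+\chi_ke_1,\theta\rangle$. Here the $\chi_k$ are i.i.d. and independent of everything else. Each equals $\omega$ or $-\omega$ with probability $\sigma^2/(4\omega^2)$ apiece, and is zero otherwise. We will take $\omega$ large. Assumptions 1–3 hold, with minimizer zero.

Unrolling the recursion of a stationary run writes its first coordinate as $Y+Y'+U$. The three terms are as follows:

- $Y=-\gamma\sum_{j\ge0}(1-\gamma\mu)^j\chi_{-j}$ collects the rare jumps.
- $Y'$ is the same series in the first coordinates of the $\xi_{-j}$, and is independent of $Y$.
- $U$ collects the bounded part of $\psi'$, so $|U|\le\lambda\rho/\mu$.

We have

$$\mathbb EY=0,\qquad\mathbb EY^2=\frac{\gamma\sigma^2}{2\mu(2-\gamma\mu)}>\frac{s^2}4,\qquad\mathbb E|Y|\le\frac{\sigma^2}{2\omega\mu}.$$

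Let $\ell^2=\mathbb E_{\tilde\pi}\|\theta\|^2$, where $\tilde\pi$ is the stationary law. For large $\omega$,

$$\ell^2\ge\mathbb EY^2-\frac{2\lambda\rho}\mu\,\mathbb E|Y|\ge\frac{s^2}4.$$

Proposition 1(c) gives $\ell\le s$ and $\mathbb E\|\tilde\theta_n\|^2\le\|\theta_0\|^2+n\gamma^2\sigma^2\le s^2/50$. It follows that

$$W_2(\tilde\nu_n,\tilde\pi)\ge\ell-0.15s>\tfrac12(\ell+0.1s)\ge\tfrac12W_2(\nu_0,\tilde\pi).$$

Thus $t_2(\varepsilon)>n$ on the alternative.

Next we check Assumption 4. We have $W_2(\nu_0,\tilde\pi)\le1.1s\le R$. The map $H^{-1}\nabla g$ is 1-Lipschitz, fixes $\theta_0$, and has mean zero under $\tilde\pi$ by stationarity. Hence $W_1(\nu_0,\tilde\pi)\ge\|\theta_0\|\ge r$.

Finally, increase $\omega$ until $\chi_0=\dots=\chi_{n-1}=0$ with probability at least $19/20$. Since $\nabla g(\theta)=H\theta$ whenever $\|\theta\|\le\rho$, Claim 1 applies. ∎

## 4 Coupling-based Diagnostics for $p<2$

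In this section, we fix $p\in[1,2)$ and show that Theorem 1 is sharp.

Let $Z_0\sim\pi_\gamma$ be independent of the samples and of the diagnostic's seed, and set

$$Z_{k+1}=\Phi_k(Z_k),\qquad\Delta_k=Z_k-\theta_k.$$

The stationary run $Z$ appears only in the analysis. By (3), $\|\Delta_k\|$ never increases. Our algorithms collect evidence that it has decreased, without knowing its length or its direction.

Only lengths between

$$a=\frac{\varepsilon^2r}6\qquad\text{and}\qquad b=r\Big(\frac{6R^2}{\varepsilon^2r^2}\Big)^{1/(2-p)}$$

will matter. Write $\mathcal G[x,y]=\{x,2x,4x,\dots\}\cap[x,y]$. For every $s\in[x,y]$, this grid contains a point of $[s/2,s]$.

**Lemma 2.** *Suppose a procedure started at $\theta_0$ stops after $S\in\mathbb N\cup\{\infty\}$ samples. Suppose that, on every admissible instance and on the event $\|\Delta_0\|\le b$,*

$$\mathbb E\big[\|\Delta_S\|^p\,\mathbf 1\{S<\infty,\ \|\Delta_S\|\ge a\}\ \big|\ Z_0\big]\le\frac{\varepsilon^2}6\|\Delta_0\|^p.\tag{6}$$

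*Run it $\lceil4/\varepsilon^2\rceil$ times in succession, each time from $\theta_0$ with fresh samples and a fresh seed, and abort once $n_\varepsilon$ samples have been used. Then $T=\min\{n_\varepsilon,\sum_iS_i\}$ is $(p,\varepsilon)$-sound.*

*Proof.* Let $w=\mathbb E\|\Delta_0\|^p=W_p^p(\nu_0,\pi_\gamma)\ge r^p$. By the choice of $a$ and $b$,

$$a^p\le\frac{\varepsilon^2w}6,\qquad\mathbb E\big[\|\Delta_0\|^p\mathbf 1\{\|\Delta_0\|>b\}\big]\le R^2b^{p-2}\le\frac{\varepsilon^2w}6.$$

Together with (6) and monotonicity of $\|\Delta_k\|$, these give $\mathbb E[\|\Delta_S\|^p\mathbf 1\{S<\infty\}]\le\varepsilon^2w/2$.

For deterministic $n$, we have $Z_n\sim\pi_\gamma$. Also, $S$ is independent of $Z_0$. Therefore

$$W_p^p(\nu_n,\pi_\gamma)\le\mathbb E\|\Delta_n\|^p\le\big(\varepsilon^2/2+\mathbb P(S>n)\big)w.$$

At $n=t_p(\varepsilon)-1$, the left side exceeds $\varepsilon^pw\ge\varepsilon^2w$. Hence $\mathbb P(S\ge t_p(\varepsilon))\ge\varepsilon^2/2$.

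Since $n_\varepsilon\ge t_p(\varepsilon)$, the event $T<t_p(\varepsilon)$ requires every $S_i$ to be below $t_p(\varepsilon)$. Its probability is at most $(1-\varepsilon^2/2)^{4/\varepsilon^2}\le e^{-2}<1/4$. ∎

We call the diagnostic in Lemma 2 the *replicated version* of the procedure.

### Repeated Coupling

A random perturbation of $\theta_k$ of the right length is slightly closer to $Z_k$ with constant probability. Under the coupled dynamics, its distance to $Z$ cannot grow. If the perturbed run then rejoins the primary run, the primary run has also moved closer to $Z$. Algorithm 1 repeats this step.

> **Algorithm 1: Repeated coupling**
>
> **Input:** $\theta_0$. **Parameters:** $\eta=1/(2\sqrt d)$ and threshold $\beta=1/(256d)$.
>
> Perform $\lceil200\,d\log(6/\varepsilon^2)\rceil$ rounds. In a round starting at time $k$:
>
> 1. Draw $u$ uniformly from the unit sphere.
> 2. For each $h\in\mathcal G[a,b]$, start an auxiliary run at $\theta_k+\eta hu$.
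> 3. Advance all runs on the same samples until each auxiliary run's squared distance to the primary run is at most $\beta$ times its value at the start of the round.
>
> **Output:** the total number $S$ of samples used.

**Theorem 3.** *Let $p\in[1,2)$ and*

$$J=|\mathcal G[a,b]|\le\frac C{2-p}\log\frac R{\varepsilon r}.$$

*The replicated version of Algorithm 1 is $(p,\varepsilon)$-sound and uses $J+1$ queries per sample. On every admissible instance whose mean is $\lambda$-strongly convex, where $\lambda\ge\mu$ need not be known,*

$$\mathbb ET\le C_\varepsilon\frac{d\log(2dJ)}{\gamma\lambda}.$$

*Proof.* We first bound the length of a round. By (3), each coupled squared distance contracts in expectation by a factor $1-\gamma\lambda$ per step. Markov's inequality and a union bound show that, given the past, a round lasts more than $j$ steps with probability at most $(J/\beta)e^{-\gamma\lambda j}$. Its expected length is thus at most

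$$1+\frac{1+\log(J/\beta)}{\gamma\lambda}.$$

This proves the time bound and shows that every round ends almost surely.

For soundness, consider a round starting at time $k$ with $s=\|\Delta_k\|\in[a,b]$. Given the past and $Z_0$, the variable $X=\langle u,\Delta_k\rangle/s$ is symmetric, with $\mathbb EX^2=1/d$ and $\mathbb EX^4\le3/d^2$. The Paley–Zygmund inequality gives

$$\mathbb P(X\ge\eta)\ge\frac12\cdot\frac{(3/4)^2}3=\frac3{32}.$$

Suppose $X\ge\eta$, and choose a grid point $h\in[s/2,s]$. The corresponding auxiliary run starts at squared distance

$$\|\Delta_k-\eta hu\|^2\le s^2-\eta^2h(2s-h)\le\big(1-\tfrac34\eta^2\big)s^2$$

from $Z_k$. By nonexpansiveness, it stays within $(1-\frac38\eta^2)s$ of $Z$.

When the round ends, at time $k'$, this auxiliary run is within $\sqrt\beta\,\eta h\le\eta^2s/8$ of the primary run. The triangle inequality gives

$$\|\Delta_{k'}\|\le\big(1-\tfrac14\eta^2\big)s=\Big(1-\frac1{16d}\Big)s.$$

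On the event $\|\Delta_0\|\le b$, the quantity $\|\Delta\|^p\mathbf 1\{\|\Delta\|\ge a\}$ therefore contracts in conditional expectation by a factor at most

$$1-\frac3{32}\cdot\frac1{16d}\le1-\frac1{200d}$$

in each round. The prescribed number of rounds gives (6), and Lemma 2 applies. ∎

For $H=\lambda I$, Theorem 3 and the cap $T\le n_\varepsilon$ match Theorem 1 up to the logarithmic factor $\log Q\cdot\log(2dJ)$, at fixed accuracy.

### Forced Coupling

To attain the exact order, we apply a random constant force to an auxiliary point and measure its response. Small responses to many forces rule out a shallow valley in the direction of $Z_k$. Define the coupled gradient difference

$$G_k(y)=\nabla f_k(\theta_k+y)-\nabla f_k(\theta_k).$$

> **Algorithm 2: Forced coupling**
>
> **Input:** $\theta_0$. **Parameters:** $m=\lfloor\sqrt Q\rfloor$, $K=\lceil\kappa\log(4\kappa)\rceil$ and $\mathcal T=\mathcal G[a\mu/4,\,bL/4]$.
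>
> Set $\Gamma=0$. For $k=0,\dots,n_\varepsilon-1$:
>
> 1. Draw fresh independent vectors $z_1,\dots,z_m\sim\mathcal N(0,I/\log m)$.
> 2. For each $i\le m$ and $\tau\in\mathcal T$, start from $y=0$ and repeat $y\leftarrow y-(G_k(y)-\tau z_i)/L$ for $K$ steps.
> 3. Define the *response* of $(i,\tau)$ as $\langle G_k(y),y\rangle/\tau^2$ if $\|G_k(y)-\tau z_i\|\le\tau/2$, and as $\infty$ otherwise.
> 4. Let $\widehat\Lambda_k$ be the maximum of $1/L$ and all responses. If $\widehat\Lambda_k\le1/\mu$, add $\gamma/\widehat\Lambda_k$ to $\Gamma$.
> 5. Set $\theta_{k+1}=\Phi_k(\theta_k)$. If $\Gamma\ge64\log(12/\varepsilon^2)$, stop and output $S=k+1$.
>
> If the loop ends without stopping, set $S=\infty$.

**Theorem 4.** *Let $p\in[1,2)$ and $Q\ge C_{\varepsilon,p}(\gamma\mu)^{-6}\log^2(2R/r)$. The replicated version of Algorithm 2 is $(p,\varepsilon)$-sound and has budget $Q$. On every instance satisfying Assumption 5,*

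$$\mathbb ET\le C_\varepsilon\,\Lambda_Q/\gamma.$$

*Proof.* *Budget.* The replicated algorithm uses at most $n_\varepsilon$ samples, with at most $2m|\mathcal T|K$ queries for each. We have $\kappa\le1/(\gamma\mu)$ and $|\mathcal T|\le C_{\varepsilon,p}\log(2\kappa R/r)$. A large enough constant in the hypothesis therefore gives $2n_\varepsilon|\mathcal T|K\le\sqrt Q$, so the budget is respected. It also ensures that $m\ge12n_\varepsilon/\varepsilon^2$ and that $m$ exceeds any given absolute constant.

*Soundness.* Call step $k$ *good* if $\langle z_i,\Delta_k\rangle\ge\|\Delta_k\|$ for some $i$. A standard Gaussian exceeds $\sqrt{\log m}$ with probability at least $m^{-2/3}$ when $m$ is large. Given the past and $Z_0$, a step therefore fails to be good with probability at most $\exp(-m^{1/3})\le m^{-2}$. Given $Z_0$, all steps of one run are good except with probability at most $n_\varepsilon/m^2\le\varepsilon^2/12$.

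Consider a good step with $s=\|\Delta_k\|\in[a,b]$ and $\widehat\Lambda_k\le1/\mu$. Since $s/(4\widehat\Lambda_k)\in[a\mu/4,bL/4]$, there is a $\tau\in\mathcal T$ with

$$\frac s{8\widehat\Lambda_k}\le\tau\le\frac s{4\widehat\Lambda_k}.$$

Let $y$ be the point computed for this $\tau$ and for an index $i$ that makes the step good. The function

$$F(x)=f_k(\theta_k+x)-f_k(\theta_k)-\langle\nabla f_k(\theta_k),x\rangle$$

is convex and nonnegative, with $F(0)=0$ and $\nabla F=G_k$. Hence

$$\begin{aligned}
\langle G_k(\Delta_k),\Delta_k\rangle&\ge F(\Delta_k)\ge F(y)+\langle G_k(y),\Delta_k-y\rangle\\
&\ge\tau\langle z_i,\Delta_k\rangle-\frac{\tau s}2-\widehat\Lambda_k\tau^2\\
&\ge\frac{\tau s}2-\widehat\Lambda_k\tau^2\ge\frac{s^2}{32\widehat\Lambda_k}.
\end{aligned}$$

By (3), $\|\Delta_{k+1}\|\le\exp\big(-\gamma/(64\widehat\Lambda_k)\big)\|\Delta_k\|$.

Now suppose $\|\Delta_0\|\le b$, $S<\infty$ and $\|\Delta_S\|\ge a$. Then $\|\Delta_k\|\in[a,b]$ for every $k\le S$. If all steps are good, the stopping condition yields $\|\Delta_S\|\le(\varepsilon^2/12)\|\Delta_0\|$. Otherwise we still have $\|\Delta_S\|\le\|\Delta_0\|$. Each case contributes at most $(\varepsilon^2/12)\|\Delta_0\|^p$ to the left side of (6). Lemma 2 gives soundness.

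*Time on quadratics.* Under Assumption 5, $G_k(y)=Hy$. For a direction $z$, step 2 returns

$$y=\tau H^{-1}\big(I-(I-H/L)^K\big)z.$$

Thus

$$\langle G_k(y),y\rangle\le\tau^2z^\top H^{-1}z,\qquad\|G_k(y)-\tau z\|\le\frac{\tau\|z\|}{4\kappa}.\tag{7}$$

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $H$. For a standard Gaussian vector $x$,

$$\mathbb E\exp\Big(\frac\lambda4x^\top H^{-1}x\Big)=\prod_j\Big(1-\frac\lambda{2\lambda_j}\Big)^{-1/2}\le\exp\Big(\frac\lambda2\operatorname{tr}H^{-1}\Big).$$

By Markov's inequality, each direction satisfies

$$z^\top H^{-1}z\le\bar\Lambda:=\frac{2\operatorname{tr}H^{-1}}{\log m}+\frac{12}\lambda\tag{8}$$

except with probability at most $m^{-3}$. At most $mn_\varepsilon$ directions are drawn over all replications, so (8) holds for all of them except with probability at most $1/m$.

Suppose $\bar\Lambda\le1/\mu$. Then (8) implies $\|z\|^2\le\kappa$, and (7) shows that the response is at most $\bar\Lambda$. When (8) holds throughout, each replication therefore uses at most $\lceil64\bar\Lambda\log(12/\varepsilon^2)/\gamma\rceil$ samples. The exceptional event contributes at most $n_\varepsilon/m\le1$ to $\mathbb ET$. Hence $\mathbb ET\le C_\varepsilon\bar\Lambda/\gamma$.

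In all cases $T\le n_\varepsilon$, so $\mathbb ET\le C_\varepsilon\min\{\bar\Lambda,1/\mu\}/\gamma$. Since $\log m\ge\frac14\log Q$, the result follows. ∎

Combining Theorems 1 and 4 gives the order of the optimal time.

**Corollary 2.** *Fix $p\in[1,2)$ and $\varepsilon\in(0,1/2]$, and let $Q$ be as in Theorem 4. On every instance satisfying Assumption 5 and $\|\theta_0\|^2\le\gamma\sigma^2\Lambda_Q$,*

$$c\,\frac{\Lambda_Q}\gamma\ \le\ \inf\mathbb ET\ \le\ C_\varepsilon\frac{\Lambda_Q}\gamma,$$

*where the infimum is over all $(p,\varepsilon)$-sound diagnostics with budget $Q$. A single diagnostic, which does not know $H$ or the law of the noise, attains the upper bound on all these instances.*

## 5 Conclusion and Future Work

We have determined how long a diagnostic that is sound on all admissible problems must wait on a quadratic instance started near the optimum. For $p<2$ and polynomially large $Q$, the wait is of order $\Lambda_Q/\gamma$. Additional coupled runs help only through $\log Q$. Once $d\ge\kappa\log Q$, the wait implied by the theorem of Li and Xie is optimal up to constants at fixed accuracy. For $W_2$, it is optimal in every dimension.

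These results concern guarantees. They do not conflict with the good empirical performance that Li and Xie report for their stepsize scheme, and we have not optimized our constants for practical use.

Several questions remain. Our lower bounds use rare samples, so they do not cover diagnostics that are promised Gaussian noise. For almost surely bounded noise, we do not know whether the square root in Corollary 1 is the right order. It would also be useful to extend Theorems 3 and 4 to samples that are co-coercive only in expectation, where individual updates can expand distances.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Work in an eigenbasis of $H$, and draw $w$ uniformly from $\{\pm1/\sqrt d\}^d$. For a parameter $\zeta\in(0,1]$, define

$$M=I-(1-\zeta^2)ww^\top,\qquad N(x)=\sqrt{x^\top Mx},\qquad t(x)=\langle w,x\rangle.$$

Note that $\zeta|t(x)|\le N(x)\le\|x\|$. Set

$$\phi(x)=\frac12\|x\|^2-\frac{1-\zeta^2}2\Big(|t(x)|-\frac\zeta5N(x)\Big)_+^2,\qquad g(\theta)=\phi(H^{1/2}\theta).$$

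*Regularity and size.* The positive part vanishes near every $x\ne0$ with $t(x)=0$, so $\phi$ is $C^1$ away from the origin. It is also $C^1$ at the origin, being homogeneous of degree two. We can write $\phi=\frac12N^2+(1-\zeta^2)h$, where

$$h=\begin{cases}\frac12t^2,&|t|\le\zeta N/5,\\[2pt]\frac\zeta5|t|N-\frac{\zeta^2}{50}N^2,&|t|>\zeta N/5.\end{cases}$$

In both cases $0\le h\le\zeta|t|N/5\le N^2/5$. Thus

$$0\le\phi\le N^2.\tag{9}$$

*Curvature.* Where $|t|<\zeta N/5$, the Hessian of $\phi$ is $I$. Where $|t|>\zeta N/5$, the second derivative of $h$ in a direction $y$ is

$$\frac\zeta5|t(x)|\,\partial_y^2N(x)+\frac{2\zeta}5\operatorname{sgn}(t(x))\,t(y)\,\partial_yN(x)-\frac{\zeta^2}{25}N(y)^2.$$

Since $N$ is a Euclidean norm, $|\partial_yN(x)|\le N(y)$ and $0\le\partial_y^2N(x)\le N(y)^2/N(x)$. After division by $N(y)^2$, the three terms lie in $[0,\frac15]$, $[-\frac25,\frac25]$ and $[-\frac1{25},0]$, respectively. It follows that

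$$\tfrac12M\preceq\nabla^2\phi\preceq2I$$

off the quadric $\{25t^2=\zeta^2N^2\}$. Almost every line meets this quadric in at most two points. Integrating along such lines and using continuity of $\nabla\phi$ shows that $\phi-\frac14N^2$ and $\|x\|^2-\phi$ are convex.

Put $A=H^{1/2}MH^{1/2}$. Then $g-\frac14\theta^\top A\theta$ and $\theta^\top H\theta-g$ are convex. Hence $g$ is $\frac12\lambda_{\min}(A)$-strongly convex and has smoothness constant at most $2\|H\|\le L$. By (9), $0\le g(\theta)\le\theta^\top A\theta$. Properties 1 and 2 follow once $\lambda_{\min}(A)=1/\Lambda$, with $v$ a corresponding unit eigenvector.

*Choice of $\zeta$.* Changing the signs of $w$ conjugates $A$ by a diagonal sign matrix. Thus $\|A^{-1}\|$ does not depend on $w$. It is continuous in $\zeta$ and equals $1/\lambda$ at $\zeta=1$. Since $M^{-1}\succeq\zeta^{-2}ww^\top$,

$$\|A^{-1}\|\ge\frac{w^\top H^{-1}w}{\zeta^2}=\frac{\operatorname{tr}H^{-1}}{d\zeta^2}.\tag{10}$$

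If $\Lambda=1/\lambda$, take $\zeta=1$. Then $g(\theta)=\frac12\theta^\top H\theta$, and property 3 is immediate.

Otherwise, put $\zeta_0^2=72\log(40Q)/d$. The hypothesis gives

$$\frac1\lambda<\Lambda\le\frac{\operatorname{tr}H^{-1}}{d\zeta_0^2}\le\frac1{\lambda\zeta_0^2},$$

so $\zeta_0<1$. By (10) and the intermediate value theorem, some deterministic $\zeta\in[\zeta_0,1]$ gives $\|A^{-1}\|=\Lambda$.

*Hiding.* At $\theta=0$, both $\nabla g(\theta)$ and $H\theta$ vanish. Fix $\theta\ne0$ and let $x=H^{1/2}\theta$. If $|t(x)|\le\zeta\|x\|/6$, then $N(x)^2\ge\frac{35}{36}\|x\|^2$, and hence $|t(x)|<\zeta N(x)/5$. In that case $\nabla g(\theta)=H\theta$. By Hoeffding's inequality,

$$\mathbb P\big(|t(x)|>\zeta\|x\|/6\big)\le2e^{-d\zeta^2/72}\le\frac1{20Q}.$$

This proves property 3. ∎

### A.2 Proof of Proposition 1

Let $G=\nabla f_k(x)-\nabla f_k(y)$. A convex $L$-smooth function satisfies $\|G\|^2\le L\langle G,x-y\rangle$. Expanding $\|x-y-\gamma G\|^2$ and using $\gamma L\le1$ proves (a).

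Taking expectations in (3) gives

$$\mathbb E\|\Phi_k(x)-\Phi_k(y)\|^2\le(1-\gamma\mu)\|x-y\|^2.$$

By nonexpansiveness and Assumption 3, the transition kernel preserves finite second moments. It is therefore a strict contraction on the complete metric space of such laws under $W_2$, and has a unique fixed point.

Couple the run from $\theta_0$ with a stationary run, and apply Jensen's inequality conditionally on the stationary starting point. This gives the rate in (b) for every $p\le2$. Applying $\Phi_k$ to an optimal coupling of $\nu_k$ and $\pi_\gamma$ gives monotonicity.

For (c), apply (3) with $f$ in place of $f_k$ and $y=\theta^\star$. Then add the variance of the independent centered noise, which contributes at most $\gamma^2\sigma^2$. The two moment bounds follow by induction and by stationarity, respectively. ∎

### A.3 Proof of Proposition 2

Coupled differences satisfy $D_k=(I-\gamma H)^kD_0$, and $\|I-\gamma H\|=1-\gamma\lambda$. This gives the bound on $T$. It also gives $W_p(\nu_k,\pi_\gamma)\le(1-\gamma\lambda)^kW_p(\nu_0,\pi_\gamma)$.

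Let $u_1$ be the component of $D_0/\|D_0\|$ along a fixed unit eigenvector with eigenvalue $\lambda$. Then $|u_1|\ge1/(4\sqrt d)$ with probability at least $3/4$. For $d\ge3$, this holds because the density of $u_1$ is at most $\sqrt{d/(2\pi)}$. The cases $d=1,2$ are direct.

On this event,

$$\frac{(1-\gamma\lambda)^{2T}}{16d}\le\frac{\|D_T\|^2}{\|D_0\|^2}\le\frac{\varepsilon^2}{16d}.$$

Hence $(1-\gamma\lambda)^T\le\varepsilon$, and $T\ge t_p(\varepsilon)$. ∎
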